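# Optimal Exploration Constants for Bandit based Monte-Carlo Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem for UCT asserts a bias of $O(\ln n/n)$ and a polynomially small failure probability after $n$ episodes. Its proof is known to be incomplete, and published repairs change the algorithm. In this paper we keep the algorithm and determine what its exploration constants can achieve when they depend on the depth and on the budget. In every finite MDP the failure probability can be made to decay faster than any power of $n$. The best attainable bias of the average payoff has order $\ln^2 n/(n\ln\ln n)$. When optimal actions are unique, averaging only the second half of the episodes gives order $\ln n/(n\ln\ln n)$, which is below the rate originally asserted. Both orders are matched by lower bounds for all choices of the constants.

## 1 Introduction

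Suppose that a good first action has to be found in a finite-horizon Markovian Decision Problem (MDP) by simulating episodes from the initial state. The UCT algorithm of Kocsis and Szepesvári [10] does this by running the bandit rule UCB1 [3] at every state and depth. Their main result [10, Theorem 6] concerns the version in which the UCB1 bonus is multiplied by the horizon $D$. It states that the average payoff of $n$ episodes has bias $O(\ln n/n)$, and that the probability of recommending a suboptimal action decays polynomially.

Shah, Xie and Xu [15] pointed out that the proof rests on an unjustified concentration inequality. They replaced the logarithmic bonus by a polynomial one and obtained the rate $O(n^{-1/2})$ for deterministic transitions. Dam et al. [7] obtained the same rate for stochastic transitions, again with a polynomial bonus. For the logarithmic bonus it is known that the initial transient can be a tower of exponentials in $D$ [6, 12]. We know of no valid published bound on its bias in general finite stochastic MDPs.

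In this paper we leave UCT as it is, including the sharing of statistics between paths that reach the same state. We vary only the numerical constants in front of the bonus. The main idea is that a large constant compensates for the slow local clock of a node. If the squared constant is a large multiple of $\lambda$, the bonus exceeds the whole payoff range until an action has been tried $\lambda$ times. From then on the logarithm in the bonus is at least $\ln\lambda$. The bonus therefore covers the sampling noise with probability $1-\lambda^{-\lambda}$, at the price of order $\lambda\ln n$ exploratory episodes. Only order $\lambda$ of these fall in the second half of the run.

Taking $\lambda$ of order $\ln n/\ln\ln n$ gives the first two rows of the table below, and larger $\lambda$ gives the third. The upper bounds are proved in Section 2 and the lower bounds in Section 3.

| Quantity | Best order over all constants ($D\ge2$) |
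|---|---|
| Bias of the average of all payoffs | $\ln^2 n/(n\ln\ln n)$ |
| Bias of the second-half average (unique optimal actions) | $\ln n/(n\ln\ln n)$ |
| Failure probability, if the first bias is to be at most $R/n$ | $\exp(-\Theta(R\ln R/\ln n))$ |

In particular, one choice of constants, made without knowledge of the MDP, gives a superpolynomially small failure probability and a second-half bias of $o(\ln n/n)$. For the average of all payoffs we do not recover $O(\ln n/n)$: the first row shows that no constants do. We also show that a constant common to all depths never gives a polynomial rate, however it is tuned to the budget.

## 2 The tuned UCT algorithm

### 2.1 Rollout-based planning

The MDP has horizon $D$, finitely many states and actions, and random rewards in $[0,1]$. A *node* is a reachable pair consisting of a state and a depth $d<D$. Its *height* is $h=D-d$, and the root is $x_0$. The number of actions may vary between nodes. As in [10], all paths that reach the same state at the same depth share one node. Search without sharing is the special case in which the state records the path.

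Let $V^*$ and $Q^*$ be the optimal values, and let $\Delta(x,a)=V^*(x)-Q^*(x,a)$ be the *gap* of action $a$ at node $x$. For $\Gamma\ge2$, let $\mathcal M(\Gamma)$ be the class of MDPs with at most $\Gamma$ node-action pairs in which all positive gaps and all positive transition probabilities are at least $1/\Gamma$. In this class $D\le\Gamma$. Every finite MDP belongs to some $\mathcal M(\Gamma)$.

Suppose that an episode plays $a$ at $x$. Let $X$ be its *payoff* from $x$, that is, the sum of the rewards from this step on. Let $L\in[0,D(D-1)]$ be the sum of the gaps of the later actions. Then

$$X=Q^*(x,a)-L+\xi, \tag{1}$$

where $\xi$ is the sum of $r+V^*(y')-Q^*(y,a')$ over the transitions $(y,a',r,y')$ from this step on. Given the history up to the selection of $a$, the variable $\xi$ has mean zero. By (1) it lies in a fixed interval of length $D^2$.

Let $X_t$ be the payoff of episode $t$ from the root. By (1),

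$$V^*(x_0)-\mathbb E X_t=\mathbb E[\text{sum of the gaps in episode }t]\le D^2\,\mathbb P(\text{episode $t$ plays a suboptimal action}). \tag{2}$$

After $n$ episodes the planner recommends a root action $\hat I_n$ with the highest average payoff. It *fails* if $\hat I_n$ is suboptimal. With $T=\lfloor n/2\rfloor$, we study the two value estimates

$$\bar X_n=\frac1n\sum_{t=1}^nX_t,\qquad \bar Y_n=\frac1{n-T}\sum_{t=T+1}^nX_t .$$

The *bias* of an estimate is $V^*(x_0)$ minus its expectation. By (2) both biases are nonnegative.

### 2.2 Action selection with UCB1

Let $N_t(x)$ and $N_t(x,a)$ count the visits to $x$ and the plays of $(x,a)$ in the first $t$ episodes. Let $Q_t(x,a)$ be the average payoff from $x$ over these plays. In episode $t+1$, at a node $x$ of height $h$, UCT plays an untried action if there is one. Otherwise it maximizes the *index* $Q_t(x,a)+b_t(x,a)$, where the *bonus* is

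$$b_t(x,a)=c_h\sqrt{\frac{\ln N_t(x)}{N_t(x,a)}} . \tag{3}$$

Ties are broken by any non-anticipating rule. The constants $c_1,\dots,c_D\ge0$ stay fixed during the run. The choice in [10, Theorem 6] is $c_h=\sqrt2D$.

### 2.3 The proposed constants

We take

$$c_h=\rho^h\sqrt\lambda,\qquad\text{where}\qquad \rho\ge2^{10}\Gamma^6,\quad\lambda\ge\rho^{8D}. \tag{4}$$

The parameter $\lambda$ sets the confidence level. The ratio $\rho$ lets the bonus at a node absorb the losses caused by exploration below it. We have not optimized the numerical values.

Put $\theta=1/(32\Gamma^2)$, so that $\rho\theta\ge32\Gamma^4$. For $t\ge\lambda^2$ we have $t/\ln t\ge\lambda^{3/2}\ge\rho^{4D}\lambda$. Since $1/\theta\le\rho$, it follows that

$$\theta^Dt\ge\sqrt t\ge4\Gamma^2,\qquad \theta^Dt\ge\rho\,c_D^2\ln t,\qquad c_h^2\ln t\ge2\lambda\ln\lambda\qquad(t\ge\lambda^2). \tag{5}$$

### 2.4 Theoretical analysis

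The analysis has three parts. We first control the noise by a single event that covers all times. We then bound the number of suboptimal plays on that event, and finally show that few of these plays occur late. Throughout, $h$ is the height of the node under discussion.

The first result holds for arbitrary constants and in every run. It is an explicit form of [10, Theorem 3].

**Theorem 1 (Forced Exploration)** *Suppose that $x$ has at most $K$ actions and that payoffs from $x$ lie in $[0,H]$. If $N=N_t(x)\ge4K^2$, then every action $a$ satisfies*

$$N_t(x,a)\ge\min\Big\{\frac N{8K},\ \frac{c_h^2\ln N}{8H^2}\Big\}.$$

*Proof.* We may assume $c_h>0$. Consider the last selection of a most played action $a'$. Just before it, $a'$ had at least $N/(2K)\ge\sqrt N\ge2$ plays. So all actions had been tried, and the bonuses at that moment satisfied

$$b(x,a)\le H+b(x,a')\le2\max\{H,\ b(x,a')\}.$$

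If $b(x,a)\le2b(x,a')$, then $a$ had at least $N/(8K)$ plays. If $b(x,a)\le2H$, it had at least $c_h^2\ln(\sqrt N)/(4H^2)$ plays. ∎

In Theorems 2–5 the MDP belongs to $\mathcal M(\Gamma)$ and the constants satisfy (4). Call $(x,a)$ *active* at time $t$ if $N_t(x,a)\ge1$ and $N_t(x)\ge2$. Let $F_t(x,a)$ be the number of episodes among the first $t$ that play $(x,a)$ and later play a suboptimal action.

**Theorem 2** *There is an event $\mathcal E$ of probability at least $1-\lambda^{-\lambda}$ on which the following hold for all $t$ and all pairs $(x,a)$. Write $m=N_t(x,a)$ and $b=b_t(x,a)$.*

*(i) Every node $y$ that follows $(x,a)$ with positive probability has $N_t(y)\ge m/(2\Gamma)-2\lambda\ln\lambda$.*

*(ii) If $(x,a)$ is active, then $Q_t(x,a)-Q^*(x,a)\le\theta b$ and*

$$Q^*(x,a)-Q_t(x,a)\le\begin{cases}\theta b,&m\le\lambda,\\ \theta b/2+D^2F_t(x,a)/m,&m>\lambda.\end{cases}$$

*Proof.* Fix a pair and a successor $y$ of probability $p\ge1/\Gamma$. Generate the outcomes of the pair in advance, and let $B_m$ count the occurrences of $y$ among the first $m$. Since $1-p(1-1/e)\le e^{-p/2}$, the sequence $\exp(pm/2-B_m)$ is a supermartingale. By the maximal inequality, $B_m\ge pm/2-2\lambda\ln\lambda$ for all $m$, except with probability at most $\lambda^{-2\lambda}$.

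Let $\xi_i$ be the noise in (1) at the $i$th play of the pair, and zero if there is no such play. These are martingale differences. By the Hoeffding–Azuma inequality, the bound

$$\Big|\sum_{i\le m}\xi_i\Big|\le D^2\sqrt{\lambda m\ln\max\{m,\lambda\}} \tag{6}$$

fails with probability at most $2\max\{m,\lambda\}^{-2\lambda}$. The sum of these probabilities over $m\ge1$ is at most $4\lambda^{1-2\lambda}$.

Let $\mathcal E$ be the event that all these bounds hold for all pairs and successors. Its complement has probability at most $(\Gamma^2+4\Gamma\lambda)\lambda^{-2\lambda}\le\lambda^{-\lambda}$, and (i) holds on $\mathcal E$.

For (ii), suppose first that $m\le\lambda$. Then $\theta b\ge\theta\rho\sqrt{\ln2}\ge D$, so both bounds are trivial. If $m>\lambda$, then (6) bounds the average noise by

$$D^2\sqrt{\lambda\ln m/m}\le D^2b/\rho\le\theta b/2.$$

The average of the terms $L$ in (1) lies between $0$ and $D^2F_t(x,a)/m$. This gives both bounds. ∎

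Shared nodes cause a difficulty. A rarely visited node may lead to a frequently visited one, and the exploration at the latter may fall on exactly the episodes that pass through the former. We therefore do not claim accurate estimates everywhere. We single out the pairs for which they are needed.

Let $O$ be the set of nodes reachable from the root by optimal actions only. Define a set $W\supseteq O$ and a set of *protected* pairs as follows.

- If every node has a unique optimal action, $W$ consists of the nodes reachable with at most one suboptimal action. A pair $(x,a)$ is protected if $x\in O$, or if $x\in W$ and $a$ is optimal.
- Otherwise $W=O$, and $(x,a)$ is protected if $x\in O$ and $a$ is optimal.

In both cases optimal actions at nodes of $W$ are protected, and the nodes that follow a protected pair lie in $W$.

**Theorem 3** *On $\mathcal E$ the following hold.*

*(i) If $x\in W$ and $a$ is suboptimal, then $N_t(x,a)\le10\Gamma^2c_h^2\ln t$ for all $t\ge2$.*

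*(ii) If $x\in O$ and $(x,a)$ is protected and active at time $t$, then $|Q_t(x,a)-Q^*(x,a)|\le\theta b_t(x,a)$.*

*(iii) If $x\in O$ and $a$ is optimal, then $N_t(x,a)\ge\theta^Dt$ for all $t\ge\lambda^2$.*

*Proof.* Claim (i) is trivial for $t=2$. Assume it at all times $2\le s\le t$. We derive (ii) and (iii) up to time $t$, and then (i) at time $t+1$.

*Step 1: accuracy when the local clock is not slow.* Let $(x,a)$ be protected. In an episode through $(x,a)$, the first later suboptimal action is played at a node of $W$ of smaller height. Hence

$$F_s(x,a)\le10\Gamma^3\rho^{-2}c_h^2\ln s\qquad(2\le s\le t). \tag{7}$$

Suppose that the pair is active at time $s\le t$, and that either $s\le\lambda^2$ or $N_s(x)\ge\sqrt s$. We claim that

$$|Q_s(x,a)-Q^*(x,a)|\le\theta b_s(x,a). \tag{8}$$

By Theorem 2 we may assume $m=N_s(x,a)>\lambda$. Then $\ln s\le2\ln N_s(x)$ in either case. Using $F_s(x,a)\le m$ and (7), we get

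$$D^2\frac{F_s(x,a)}m\le D^2\sqrt{\frac{F_s(x,a)}m}\le\frac{\Gamma^2\sqrt{20\Gamma^3}}\rho\,b_s(x,a)\le\frac\theta2\,b_s(x,a).$$

Theorem 2(ii) now gives (8).

*Step 2: the nodes of $O$.* We show by induction on the depth $d$ that every $x\in O$ has $N_s(x)\ge\theta^ds$ for $\lambda^2\le s\le t$. This is clear at the root. Suppose that it holds for $x$. By (5), Step 1 applies at $x$ at all times up to $t$. This gives (ii) for $x$.

Fix $\lambda^2\le s\le t$ and an optimal action $a$ at $x$. As in Theorem 1, consider the last selection up to time $s$ of a most played action $a'$. At that moment $a'$ had at least $N_s(x)/(2\Gamma)$ plays, and all pairs at $x$ were active. By (8) for $a$ and the upper bound of Theorem 2(ii) for $a'$,

$$V^*(x)+(1-\theta)b(x,a)\le V^*(x)+(1+\theta)b(x,a').$$

Thus $b(x,a)\le2b(x,a')$, and so $N_s(x,a)\ge\theta^ds/(8\Gamma)\ge\theta^Ds$. This is (iii). By Theorem 2(i) and (5), every node $y$ that follows $(x,a)$ has

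$$N_s(y)\ge\frac{\theta^ds}{16\Gamma^2}-2\lambda\ln\lambda\ge2\theta^{d+1}s-\theta^Ds\ge\theta^{d+1}s .$$

This completes the induction on $d$.

*Step 3: the nodes of $W\setminus O$.* This step is needed only when optimal actions are unique and $t\ge\lambda^2$. We show by induction on the depth that every protected pair satisfies

$$N_t(x,a)\ge\frac{c_h^2\ln t}{16\Gamma^2}. \tag{9}$$

For $x\in O$ this follows from Step 2, (5), and Theorem 1 with $K=H=\Gamma$. A node $x\in W\setminus O$ follows some protected pair of height $h+1$. Apply (9) and Theorem 2(i) to that pair, and subtract the suboptimal plays at $x$ using (i). The unique optimal action at $x$ is left with at least

$$\Big(\frac{\rho^2}{32\Gamma^3}-1-10\Gamma^3\Big)c_h^2\ln t$$

plays. This proves (9).

From (7) and (9) we get $D^2F_t(x,a)/N_t(x,a)\le160\Gamma^7/\rho^2\le1/(2\Gamma)$. By Theorem 2(ii), the optimal action at any $x\in W$ therefore has index at least $V^*(x)-1/(2\Gamma)$ at time $t$.

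*Step 4: the next episode.* Suppose that episode $t+1$ plays a suboptimal action $a$ at $x\in W$. A first play cannot violate (i), so assume $N_t(x,a)\ge1$. Then all pairs at $x$ are active.

An optimal action at $x$ has index at least $V^*(x)-1/(2\Gamma)$. This follows from Step 1 if $t\le\lambda^2$, from Step 2 if $x\in O$, and from Step 3 otherwise. The index of $a$ is at most $V^*(x)-1/\Gamma+(1+\theta)b_t(x,a)$. Hence $b_t(x,a)\ge1/(3\Gamma)$, and

$$N_{t+1}(x,a)\le1+9\Gamma^2c_h^2\ln t\le10\Gamma^2c_h^2\ln(t+1).$$

This is (i) at time $t+1$. ∎

The next result removes the factor $\ln n$ from the count in the second half of the run. In the rest of this section, $C$ denotes constants that depend only on $\Gamma$.

**Theorem 4 (Late Exploration)** *Suppose that optimal actions are unique and $n\ge3\lambda^2$. If $x\in O$ and $a$ is suboptimal, then*

$$\mathbb E[N_n(x,a)-N_T(x,a)]\le C(c_D^2+n\lambda^{-\lambda}).$$

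*Proof.* Write $c=c_h$ and $\Delta=\Delta(x,a)$, and let $a^*$ be the optimal action at $x$. Put $k=\lceil\theta^DT/2\rceil\ge\theta^Dn/5$. Let $\sigma+1$ be the episode in which $(x,a^*)$ is played for the $(k+1)$st time, with $\sigma=\infty$ if there is none. Then $\tau=\min\{\sigma+1,T\}$ is a stopping time. Define

$$J=N_n(x,a)-N_\tau(x,a),\qquad G_t=N_t(x,a)\,\big(V^*(x)-Q_t(x,a)\big),$$

with $G_t=0$ before the first play. It suffices to bound $\mathbb EJ$. By (1), each play of $(x,a)$ increases $G$ by at least $\Delta$ in conditional expectation. Therefore

$$\Delta\,\mathbb EJ\le\mathbb E[G_n-G_\tau]. \tag{10}$$

We always have $G_n-G_\tau\le Dn$. We show that on $\mathcal E$,

$$G_n-G_\tau\le\tfrac34\Delta J+Cc^2. \tag{11}$$

Together with (10) and $\Delta\ge1/\Gamma$, this proves the theorem.

Work on $\mathcal E$, and assume $J\ge1$, since otherwise (11) is trivial. As $T\ge\lambda^2$, Theorem 3(iii) gives $\tau=\sigma+1$. Episode $\tau$ does not play $(x,a)$, so $G_\tau=G_\sigma$. Put

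$$m_0=N_\sigma(x,a)\ge1,\qquad m_1=m_0+J,\qquad \ell=\ln N_\sigma(x)\ge\ln k,\qquad\beta=b_\sigma(x,a^*).$$

By (5), $\beta^2\le5c^2\ln n/(\theta^Dn)\le5/\rho$. In particular $\beta\le1/(8\Gamma)\le\Delta/8$.

Episode $\sigma+1$ prefers $a^*$ to $a$. By Theorem 3(ii) for $a^*$,

$$Q_\sigma(x,a)+b_\sigma(x,a)\le V^*(x)+2\beta .$$

Multiplying by $m_0$ gives the first inequality below. Applying Theorem 3(ii) to the protected pair $(x,a)$ gives the second:

$$G_\sigma\ge c\sqrt{m_0\ell}-2\beta m_0,\qquad c\sqrt{\ell/m_0}\le\frac{\Delta+2\beta}{1-\theta}\le\frac32\Delta. \tag{12}$$

At the last play of $(x,a)$ up to time $n$, its index was at least that of $a^*$, and hence at least $V^*(x)$. This play changes $G$ by at most $D$, so $G_n\le c\sqrt{m_1\ln n}+D$. Consequently

$$G_n-G_\sigma\le D+2\beta m_0+c\sqrt{m_1}\big(\sqrt{\ln n}-\sqrt\ell\big)+c\sqrt\ell\big(\sqrt{m_1}-\sqrt{m_0}\big).$$

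Theorem 3(i) gives $m_0\le m_1\le10\Gamma^2c^2\ln n$. We bound the last three terms in turn.

- Since $c\le\lambda^{5/8}\le n^{5/16}$, we have $\beta m_0\le Cc^3(\ln n)^{3/2}/\sqrt n\le Cc^2$.
- Since $\sqrt{\ln n}-\sqrt\ell\le\ln(n/k)/\sqrt{\ln n}$ and $n/k\le5\theta^{-D}$, the next term is at most $Cc^2$.
- The last term is at most $\frac12c\sqrt{\ell/m_0}\,J\le\frac34\Delta J$, by (12).

This proves (11). ∎

We can now collect the finite-sample guarantees.

**Theorem 5** *(i) With probability at least $1-\lambda^{-\lambda}$, the action $\hat I_n$ is optimal simultaneously for all $n\ge3$ that satisfy $n\ge\Gamma c_D^2\ln n$.*

*(ii) For $n\ge2$, the bias of $\bar X_n$ is at most $10\Gamma^5c_D^2\ln n/n+D^2\lambda^{-\lambda}$.*

*(iii) If optimal actions are unique and $n\ge3\lambda^2$, the bias of $\bar Y_n$ is at most $C(c_D^2/n+\lambda^{-\lambda})$.*

*Proof.* For $n$ as in (i), Theorem 1 gives every root action at least $c_D^2\ln n/(8D^2)$ plays. So all root bonuses are at most $3D$. On $\mathcal E$, Theorem 3(ii) shows that optimal root actions have average at least $V^*(x_0)-3D\theta$. Theorem 2(ii) shows that the others have average at most $V^*(x_0)-1/\Gamma+3D\theta$. Since $6D\theta<1/\Gamma$, claim (i) follows.

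The first suboptimal action of an episode is played at a node of $O$, and there are at most $\Gamma$ such pairs. Thus (2) and Theorem 3(i) give (ii), while (2) and Theorem 4 give (iii). ∎

Part (i) requires no budget. Given $\delta\le1/2$, take $\rho=2^{10}\Gamma^6$ and the least $\lambda\ge\rho^{8D}$ with $\lambda^{-\lambda}\le\delta$. With probability at least $1-\delta$, every recommendation after $\Gamma^{O(D)}\ln(1/\delta)$ episodes is then correct. So the tower-like transient of [6, 12] disappears with these constants.

Matching $\lambda$ to the budget gives our main result.

**Theorem 6** *Run UCT for $n$ episodes with $c_h=\rho^h\sqrt\lambda$. In the statements about $\bar Y_n$, assume that optimal actions are unique.*

*(a) Fix $\Gamma\ge2$ and $q\ge1$. Take $\rho=2^{10}\Gamma^6$ and $\lambda=2q\ln n/\ln\ln n$. For large $n$, uniformly over $\mathcal M(\Gamma)$, the failure probability is at most $n^{-q}$ and*

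$$V^*(x_0)-\mathbb E\bar X_n=O\Big(\frac{\ln^2n}{n\ln\ln n}\Big),\qquad V^*(x_0)-\mathbb E\bar Y_n=O\Big(\frac{\ln n}{n\ln\ln n}\Big).$$

*(b) Take $\rho=\ln\ln\ln n$ and $\lambda=\ln n/\sqrt{\ln\ln n}$. In every finite MDP, the failure probability is at most $n^{-(1-o(1))\sqrt{\ln\ln n}}$. The bias of $\bar X_n$ is $o(\ln^2n/n)$, and the bias of $\bar Y_n$ is $o(\ln n/n)$.*

*(c) For each $\Gamma$ there is $A$ such that the following holds for large $n$. Whenever $2A\ln^2n/\ln\ln n\le R\le n$, some choice of constants gives, throughout $\mathcal M(\Gamma)$, a bias of $\bar X_n$ of at most $R/n$ and a failure probability of at most $\exp(-R\ln R/(3A\ln n))$.*

*Proof.* In (a) and (b), condition (4) and the conditions of Theorem 5 hold for large $n$. In (a) we have $c_D^2=O(\ln n/\ln\ln n)$, and $\lambda\ln\lambda\ge q\ln n$ for large $n$. In (b) we have $c_D^2=o(\ln n)$ and $\lambda\ln\lambda=(1-o(1))\ln n\sqrt{\ln\ln n}$. Both claims follow from Theorem 5.

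For (c), take $\rho=2^{10}\Gamma^6$, $A=20\Gamma^5\rho^{2\Gamma}$ and $\lambda=R/(A\ln n)$. Then $\lambda\ge2\ln n/\ln\ln n$. For large $n$, condition (4) holds, $\lambda^{-\lambda}\le1/n$, and $\lambda\ge R^{1/3}$. Also $10\Gamma^5c_D^2\ln n\le R/2$. Parts (i) and (ii) of Theorem 5 give the claim. ∎

With $R$ proportional to $n$, part (c) makes the failure probability exponentially small. If the budget is unknown, one can restart with budgets $2,4,8,\dots$ and report the last completed run. That run contains at least a quarter of all episodes so far. The failure bounds in (a) and (b), and the bounds for $\bar Y_n$, therefore keep their order.

The upper bounds also hold when the rewards within the horizon are discounted. The terms of $L$ and $\xi$ in (1) are then weighted by powers of the discount factor, and all the estimates above remain valid.

## 3 Lower bounds

In this section the constants are arbitrary nonnegative numbers and may depend on $n$. All examples have deterministic transitions and unique optimal actions. Rewards that are not mentioned are zero, and paths are padded to length $D$ by nodes with a single action.

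### 3.1 Arbitrary constants

Let $D\ge2$. At the root of the MDP $M^*$, the action *stop* pays $1/2$ and the action *go* leads to a node $y$. At $y$, the action *safe* pays $1/4$ and the action *risky* pays a Bernoulli reward of mean $3/4$. The optimal actions are *go* and *risky*. Put $\mu=\max\{c_D^2,c_{D-1}^2\}$.

**Theorem 7** *Let $n\ge32$. The following hold in $M^*$.*

*(i) The bias of $\bar X_n$ is at least $\frac1{128}\min\{1,\ \mu\ln n/n\}$.*

*(ii) Put $m=1+16\mu\ln n$. The failure probability is at least $\pi=\frac14m^{-23\mu}$. If $m\le n/4$, the biases of $\bar X_n$ and $\bar Y_n$ are at least $\pi/8$.*

*Proof.* (i) We use Theorem 1 with $K=2$ and $H=1$. If $\mu=c_D^2$, then *stop* is played at least $\min\{n/16,\ \mu\ln n/8\}$ times. Otherwise, either *stop* is played at least $n/2$ times, or $y$ is visited at least $n/2$ times. In the latter case *safe* is played at least $\min\{n/32,\ \mu\ln n/16\}$ times. Both actions have gap at least $1/4$, so (2) gives the claim.

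(ii) Generate the rewards of *risky* in advance, and consider the run in which they are all replaced by zero. In this run the average of *go* is at most $1/4$. So *go* is repeated only when its bonus is at least $1/4$, and it is played at most $m$ times. Likewise *risky* is repeated only when its bonus is at least $1/4$, and it is played at most $k=1+16\mu\ln m$ times.

The actual run coincides with this one if the first $\lfloor k\rfloor$ rewards of *risky* are zero. This event has probability at least $4^{-k}\ge\pi$. On it, *stop* is recommended and is played in all but at most $m$ episodes. The bias bounds follow from (2). ∎

For the second-half average we need another example. Let $M_h$ be a path with a single choice, made at height $h$, between a *good* action paying $1$ and a *bad* action paying $0$.

**Theorem 8** *There is an absolute constant $\kappa>0$ such that, for $n\ge64$, the bias of $\bar Y_n$ in $M_h$ is at least $(\kappa\min\{c_h^2,n\}-1)/n$.*

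*Proof.* Write $c=c_h$, and let $J$ be the number of bad plays in episodes $T+1,\dots,n$. We show that $J+1\ge\kappa\min\{c^2,n\}$. By taking $\kappa\le1/8$ we may assume $c^2\ge8$ and $J<n/8$.

Let $m+1$ and $k$ be the numbers of bad and good plays up to time $T$. Theorem 1 gives $m\ge1$ and $m\ge\kappa_1\min\{n,\ c^2\ln n\}$ for an absolute constant $\kappa_1>0$. Comparing the indices at the last bad play up to time $T$ gives

$$\frac1{\sqrt m}\ge\frac1{\sqrt k}+\frac1{c\sqrt{\ln(n/2)}}.$$

The last good play up to time $n$ is preceded by at least $3n/4$ episodes. At least $k+n/4$ of them are good and at most $m+1+J$ are bad. Comparing the indices there gives

$$\frac1{\sqrt{m+1+J}}\le\frac1{\sqrt{k+n/4}}+\frac1{c\sqrt{\ln(3n/4)}}.$$

Subtract the two inequalities and apply the mean value theorem to $u\mapsto u^{-1/2}$. This yields

$$J+1\ge m^{3/2}\Big(\frac1{4\sqrt n}+\frac{\ln(3/2)}{c(\ln n)^{3/2}}\Big)\ge\frac{\kappa_1^{3/2}}4\min\{n,c^2\}.\qquad∎$$

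These bounds show that the orders in Theorem 6(a) and (c) are optimal.

**Theorem 9 (Optimality)** *Let $D\ge2$. For large $n$, and uniformly over all choices of the constants, the following hold.*

*(i) The bias of $\bar X_n$ in $M^*$ is $\Omega(\ln^2n/(n\ln\ln n))$.*

*(ii) The bias of $\bar Y_n$ is $\Omega(\ln n/(n\ln\ln n))$ in at least one of $M^*$, $M_D$ and $M_{D-1}$.*

*(iii) If the bias of $\bar X_n$ in $M^*$ is at most $R/n$, where $\ln n\le R<n/128$, then the failure probability in $M^*$ is at least $\exp(-O(R\ln R/\ln n))$.*

*Proof.* Suppose that $\mu\le\ln n/(100\ln\ln n)$. For large $n$ we then have $m\le\ln^2n$ in Theorem 7(ii), and so $\pi\ge n^{-1/2}/4$. Both biases in $M^*$ are at least $n^{-1/2}/32$, which is more than (i) and (ii) require. For larger $\mu$, Theorem 7(i) gives (i), and Theorem 8 gives (ii).

Under the hypothesis of (iii), Theorem 7(i) implies $\mu\ln n\le128R$. Substituting this into Theorem 7(ii) proves the claim. ∎

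The two decision nodes of $M^*$ have different heights. Parts (i) and (iii) therefore also cover constants chosen separately for each node with full knowledge of the MDP. In particular, part (i) applies to the constants of [10, Theorem 6], so the bias bound stated there cannot hold in general.

### 3.2 A common constant

We finally show that dependence on the depth is necessary. Let $D\ge3$. At the root of the MDP $M^\circ$, *stop* pays $3/4$ and *go* leads to $y$. At $y$, *stop* pays $1/2$ and *go* leads to $z$. At $z$, one good action pays $1$ and $260$ bad actions pay $0$.

**Theorem 10** *Suppose that $c_1=\dots=c_D=c(n)$, for an arbitrary sequence $c(n)$. For each large $n$, in at least one of $M^*$ and $M^\circ$, both the failure probability and the bias of $\bar X_n$ are at least $n^{-o(1)}$.*

*Proof.* Let $\mu=c(n)^2$. If $\mu\le\sqrt{\ln n}$, Theorem 7(ii) gives $\pi\ge\exp(-O(\sqrt{\ln n}\,\ln\ln n))$, and the claim holds in $M^*$.

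Let $\mu>\sqrt{\ln n}$, consider $M^\circ$, and put $Z=65\mu\ln\mu$. Suppose that $N_t(z)\le Z$ for some $t\le n$.

Consider a repetition of the good action up to time $t$, made after $N\le Z$ visits to $z$. The least played bad action has at most $N/260$ plays. Its squared bonus is at least $260\mu\ln Z/Z\ge4$. So the bonus of the good action must be at least half as large, and the good action has at most $4N/260$ earlier plays. Hence at every time $s\le t$ the total payoff from $z$ is at most $1+N_s(z)/8$. The total payoff from $y$ is then at most $1+N_s(y)/2$.

Once it has eight plays, *go* at the root has average at most $5/8$, and is repeated only with bonus at least $1/8$. Once it has eight plays, *go* at $y$ has average at most $1/4$, and is repeated only with bonus at least $1/4$. For large $n$ this gives

$$N_t(y)\le8+64\mu\ln n\le\mu^4,\qquad N_t(z)\le8+16\mu\ln(\mu^4)\le Z-1 .$$

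Counts grow by at most one per episode, so by induction these bounds hold up to time $n$.

By Theorem 1, *go* has at least eight plays at the root at time $n$. Its average is thus at most $5/8$, and the suboptimal action *stop* is recommended. Moreover $\bar X_n\le3/4+1/n$, whereas $V^*(x_0)=1$. ∎

## 4 Related research

The closest earlier work is that of Coquelin and Munos [6]. For trees with deterministic transitions, they replaced (3) by confidence widths that depend on a confidence level and grow geometrically with the height. They proved a regret bound of order $\sqrt n$, up to logarithms and a factor exponential in $D$. The geometric growth in (4) is their idea. The present analysis keeps the original bonus with its local clock, allows stochastic transitions and shared nodes, and identifies the exact orders. Li et al. [11] also use an induction on accumulated payoff deficits, for a cost-aware variant of UCT on trees.

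The examples $M^*$ and $M^\circ$ are short versions of the chain in [6]. The unlucky initial rewards in Theorem 7 follow the arguments for the heavy regret tails of UCB [2]. Salomon and Audibert [14] showed that knowledge of the budget matters for such tails. Scaling an exploration parameter with the budget is the idea behind UCB-E [1]. The conflict between regret and failure probability in bandits is due to Bubeck, Munos and Stoltz [4]. Discarding early iterates to remove a logarithm is known in stochastic optimization as suffix averaging [13].

Our lower bounds concern UCT only, and other planners are not subject to them. An average payoff with bias $O(\ln n/n)$ is obtained by running UCB1 over whole policies [5], or by optimistic dynamic programming [16]. The BRUE algorithm [8] has an exponentially small failure probability.

## 5 Conclusions

We determined how well UCT can perform when only its exploration constants are chosen. Constants that grow geometrically with the height and slowly with the budget give a superpolynomially small failure probability in every finite MDP. The optimal bias has order $\ln^2n/(n\ln\ln n)$ for the average of all payoffs, and $\ln n/(n\ln\ln n)$ for the second-half average. Dependence on both the budget and the depth is necessary.

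The second-half bound assumes unique optimal actions, as does the analysis in [10]. We do not know whether this assumption can be dropped when nodes are shared. The best dependence of the bounds on the horizon and on the size of the MDP also remains open.
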